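# The optimal critical temperature of a randomly diluted neural network with low activity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the critical temperature of a strongly diluted Hebbian network with pattern activity $a$ can be raised. The binary neurons, the learning rule, its normalization and the parallel noisy updating are kept. We allow finitely many modules, reciprocal connections and a prescribed threshold schedule for each module, all chosen independently of the patterns. A cue containing a fraction $m\in(0,1)$ of the active neurons of a pattern is presented once, and the pattern has to be completed in one module at some finite time. Taking the thermodynamic limit first and then $a\to0$, we prove that the highest temperature at which this is possible is asymptotically $\sqrt{4m/27}/(\sqrt a\,|\ln a|)$. It diverges, whereas the known one step value $2m/|\ln a|$ vanishes. At temperatures of the optimal order, completion succeeds when the loading lies, to leading order, between $\frac{27}{8}T^2|\ln a|$ and the zero temperature capacity $m/(2a|\ln a|)$, and it fails outside this window. The optimal network needs many more auxiliary neurons than output neurons.

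## 1. Introduction

Attractor networks with neurons $S_i\in\{0,1\}$ and a covariance Hebb rule store patterns of low activity $a$ very efficiently [1, 2]. Their capacity grows like $1/(2a|\ln a|)$, as does Gardner's bound [3]. Under strong asymmetric dilution the parallel dynamics is exactly solvable [4], and a time dependent threshold improves retrieval [5], also in the presence of noise [6].

Grosskinsky [7] described such a network by the fractions $m_\uparrow$ and $m_\downarrow$ of correct neurons on the active and inactive sites of a pattern. He determined when one update with the best threshold improves both, and found the critical loading (at zero temperature) and the critical temperature (at zero loading)

$$
\alpha_c=\frac{(m_\uparrow+m_\downarrow-1)^2}{(c_\uparrow+c_\downarrow)^2A},\qquad
T_c=\frac{2(m_\uparrow+m_\downarrow-1)}{\ln\frac{m_\uparrow}{1-m_\uparrow}+\ln\frac{m_\downarrow}{1-m_\downarrow}} . \tag{1}
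$$

Here $A$ is the network activity, and $c_\uparrow,c_\downarrow$ are the standard normal quantiles of $m_\uparrow,m_\downarrow$. In this theory $T_c$ is at most $1/2$ and does not depend on the connectivity. Temperature lowers the capacity by an amount of order $T^2/A$, so that low activity makes a network particularly sensitive to noise.

Some ways to gain robustness have been found since. Highly connected neurons receive a larger signal and raise the critical temperature [8]. Replacing thermal noise by active noise can enlarge the retrieval region [9, 10].

In this work the noise remains thermal and all neurons have the same mean number of inputs, so the signal in the local field is at most one. We optimize over modular random wirings and threshold schedules, and find the best critical temperature for $a\to0$, including its constant. The gain comes from the patterns that are not being retrieved. Through reciprocal connections they give each neuron a memory of its own past, and suitable thresholds turn this memory into a device for averaging out the thermal noise. We know of no earlier bound or construction of this kind.

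Several tools are borrowed. The retarded self-interaction is well known [11, 12], and our derivation of it adapts the dynamic cavity method of Kanoria and Montanari [13]. The impossibility proof is in the spirit of the Gaussian bounds for first order algorithms in [14]. The construction uses a back-and-forth recall, as in bidirectional memories [15], and chains of restoring stages, an idea going back to von Neumann [16].

The rest of this section defines the model and its limiting dynamics. Section 2 states the result. Section 3 proves the restrictions that hold for every network, section 4 constructs a network that reaches them, and section 5 concludes.

### 1.1. The model

There are $N$ neurons $S_i\in\{0,1\}$ and $p$ patterns with independent entries $\xi_i^\nu\in\{0,1\}$ of mean $a$. As in [7], the synapses and local fields are

$$
J_{ij}=\frac{c_{ij}}{Ca(1-a)}\sum_{\nu=1}^p(\xi_i^\nu-a)(\xi_j^\nu-a),\qquad h_i(t)=\sum_jJ_{ij}S_j(t),
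$$

where $c_{ij}\in\{0,1\}$, $c_{ii}=0$, and $C$ is the mean number of inputs of a neuron.

The neurons are divided into finitely many *modules* $x$ of sizes $\pi_xN+O(1)$, with $\pi_x>0$. The wiring is described by two matrices with

$$
0\le r_{xy}\le w_{xy},\qquad \sum_yw_{xy}=1,\qquad \pi_xr_{xy}=\pi_yr_{yx}. \tag{2}
$$

The pairs $(c_{ij},c_{ji})$, $i<j$, are independent of each other and of the patterns. For $i$ in module $x$ and $j$ in module $y$,

$$
P(c_{ij}=1)=\frac{Cw_{xy}}{\pi_yN},\qquad P(c_{ij}=c_{ji}=1)=\frac{Cr_{xy}}{\pi_yN}.
$$

Thus a neuron in $x$ takes a fraction $w_{xy}$ of its inputs from $y$, and a fraction $r_{xy}$ of its inputs are reciprocal connections with $y$.

All neurons are updated in parallel at temperature $T=1/\beta>0$. For $i$ in module $x$,

$$
P(S_i(t+1)=1)=g\big(h_i(t)-Q_x(t)\big),\qquad g(z)=(1+e^{-2\beta z})^{-1}.
$$

The thresholds $Q_x(t)$ are numbers fixed in advance. One module with $r=0$ is the strongly diluted network of [7].

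### 1.2. Theoretical description

We take the limit $N,C\to\infty$ with $\ln C/\ln N\to0$ and $p/C\to\alpha>0$, keeping the time and all other parameters fixed. This includes the dilution $C\sim\ln N$ of [7].

Pattern 1 is condensed: given the patterns and the wiring, the $S_i(0)$ are independent, with a law depending only on $\xi_i^1$ and the module. For each module we use the limiting overlaps $m_\uparrow(t)$, $m_\downarrow(t)$ with pattern 1, the activity $A(t)$, and $M(t)=m_\uparrow(t)+m_\downarrow(t)-1$.

Each module $x$ is represented by one effective neuron, whose averages are written $\langle\cdot\rangle_x$. This neuron has three independent sources of randomness:

- a pair $(\xi,S(0))$, distributed like $(\xi_i^1,S_i(0))$;
- independent variables $\ell(t)$ with distribution function $g$;
- a centred Gaussian process $\phi(t)$.

With $\Theta$ the step function, it evolves by $S(t+1)=\Theta\big(h(t)+\theta(t)-Q_x(t)+\ell(t)\big)$, where

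$$
h(t)=(\xi-a)\sum_yw_{xy}M_y(t)+\phi(t)+\sum_{s<t}\Gamma_x(t,s)S(s), \tag{3}
$$

$$
\langle\phi(t)\phi(s)\rangle_x=\alpha\sum_yw_{xy}\langle S(t)S(s)\rangle_y,\qquad
\Gamma_x(t,s)=\alpha\sum_yr_{xy}G_y(t,s). \tag{4}
$$

The external field $\theta$ is zero. It serves only to define the response $G_y(t,s)=\partial\langle S(t)\rangle_y/\partial\theta(s)$, in which the coefficients of (3) and the law of $\phi$ are held fixed. These equations determine all quantities recursively in time.

**Proposition 1.** *For every fixed $t$, the empirical distribution of $(\xi_i^1,S_i(0),\dots,S_i(t))$ in each module converges in probability to the law of its effective neuron.*

The proof is in the appendix. We need three properties of the effective neuron.

- **Monotonicity.** If $\Gamma_x(s,\cdot)\ge0$ for $s<t$, then $S(t)$ is nondecreasing in $\theta$, $\phi$ and $\ell$, and so $G_x(t,\cdot)\ge0$. By induction, these statements hold at all times.

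- **Response.** Let $h^\sigma$ be the field (3) evaluated along a path $\sigma=(\sigma_0,\dots,\sigma_t)$. The probability of this path is
$$
P(\sigma\mid\xi)=P(\sigma_0\mid\xi)\;E\prod_{s<t}g\Big((2\sigma_{s+1}-1)\big(h^\sigma(s)+\theta(s)-Q_x(s)\big)\Big). \tag{5}
$$
Differentiating, and writing $g_s=g(h(s)-Q_x(s))$, we get for $s<t$
$$
G(t,s)=2\beta\big\langle S(t)\,[S(s+1)-g_s]\big\rangle\le2\beta\big\langle S(t)S(s+1)(1-g_s)\big\rangle . \tag{6}
$$

- **Continuity.** Equations (3) and (4) make sense without the last condition in (2), and with thresholds equal to $+\infty$. The integrand of (5) and its $\theta$-derivatives are bounded and continuous. By induction on time, path probabilities and responses are therefore continuous in $w$, $r$ and $Q_x(t)\in(-\infty,\infty]$.

## 2. Optimal retrieval at high temperature

Put $L=|\ln a|$ and fix $0<m<1$. The *cue* is the initial state with

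$$
m_\uparrow(0)=m,\qquad m_\downarrow(0)=1-a/L .
$$

The few wrongly active neurons only keep (1) from degenerating. Our proofs also apply without them. For this cue and $a\to0$, equation (1) gives

$$
\alpha_c\sim\frac{m}{2aL},\qquad T_c\sim\frac{2m}{L}. \tag{7}
$$

Any of the modules may start from the cue, and the others start silent. We measure the error of a module relative to the number of active sites of the pattern:

$$
\varepsilon_x(t)=a^{-1}P_x\big(S(t)\ne\xi\big).
$$

The silent state has error $1$, and the cue has error $1-m+o(1)$. Let $\varepsilon^*(a,\alpha,T)$ be the infimum of $\varepsilon_x(t)$ over all networks of section 1.1, all choices of cued modules, all threshold schedules, all modules $x$ and all times $t\ge1$.

**Theorem.** *Fix $\lambda,\tau>0$ and let*

$$
\alpha=\frac{\lambda}{2aL},\qquad T=\frac{\tau}{\sqrt a\,L}. \tag{8}
$$

*Then*

$$
\lim_{a\to0}\varepsilon^*(a,\alpha,T)=
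\begin{cases}
1&\text{if }\lambda<\frac{27}{4}\tau^2,\\[2pt]
0&\text{if }\frac{27}{4}\tau^2<\lambda<m,\\[2pt]
1-m&\text{if }\lambda>\max\big(m,\frac{27}{4}\tau^2\big).
\end{cases} \tag{9}
$$

*Moreover, fix $\varepsilon_0\in(0,1-m)$, and let $T^*(a)$ be the supremum of all $T$ such that $\varepsilon^*(a,\alpha,T)\le\varepsilon_0$ for some $\alpha>0$. Then*

$$
T^*(a)\sim\sqrt{\frac{4m}{27}}\;\frac1{\sqrt a\,|\ln a|}\qquad(a\to0). \tag{10}
$$

In the three phases of (9) the cue is respectively lost, completed, and only retained. The result differs from (7) in three ways.

- **Dependence on pattern activity.** The optimal critical temperature diverges as $a\to0$. It exceeds $T_c$ by a factor asymptotic to $(27ma)^{-1/2}$.

- **Dependence on loading.** At the temperatures (8) below $T^*$, the largest loading that permits completion is still $\alpha_c$, to leading order. Temperature instead imposes a *smallest* loading, $\frac{27}{8}T^2L$. The two meet at $T^*$.

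- **Dependence on connectivity.** Reciprocal connections are essential. If $r=0$, Lemma 1 below shows that an error of at most $\varepsilon_0$ requires $T\le(2+o(1))/L$, whatever the modules and thresholds.

## 3. Restrictions on the loading

All estimates in this section are uniform in the network, the thresholds and the time.

### 3.1. Small loading

**Lemma 1.** *If $r=0$ or $\alpha\le T^2$, then in every module and for all $t\ge1$,*

$$
m_\uparrow(t)\le e^{2\beta+2}\,\big(1-m_\downarrow(t)\big).
$$

*Proof.* Suppose $\alpha\le T^2$. We first show that $\chi_x(t)=\sum_{s<t}G_x(t,s)\le\beta$ for all $x$ and $t$. This is true at $t=0$. If it holds up to time $t$, then $\sum_s\Gamma_x(t,s)\le\alpha\beta$.

Apply a constant field $\theta>0$, and let $D(s)$ be the resulting increase of $\langle S(s)\rangle_x$. Monotonicity and $g'\le\beta/2$ give

$$
D(t+1)\le\frac\beta2\Big(\theta+\sum_{s<t}\Gamma_x(t,s)D(s)\Big).
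$$

Dividing by $\theta$ and letting $\theta\to0$ yields $\chi_x(t+1)\le\frac\beta2(1+\alpha\beta^2)\le\beta$.

So in both cases of the lemma the self-interaction in (3) lies in $[0,T]$. Hence $h(t)-\phi(t)$ lies in a deterministic interval of length $1+T$. The claim follows because $\phi$ is independent of $\xi$ and $g(z+1+T)\le e^{2\beta+2}g(z)$. ∎

### 3.2. A Gaussian comparison

For $\sigma\in\{0,1\}$ let $\mathcal E_\sigma=\{\xi=1,\ S(0)=\sigma\}$. Compared with a neuron that has $\xi=S(0)=0$, a neuron in $\mathcal E_\sigma$ feels the additional field

$$
\mu_\sigma(s)=\sum_yw_{xy}M_y(s)+\sigma\,\Gamma_x(s,0),
$$

where $\Gamma_x(0,0)=0$. The next lemma says that a field which is small compared with the crosstalk cannot single out these neurons, however long the network runs. We write $\|\cdot\|$ for the $L^2$ norm, and enlarge the probability spaces of the effective neurons when necessary.

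**Lemma 2.** *Let $0<\delta<1$ and $\eta=(1-\delta)^2/16$. Fix $x$, $\sigma$ and $t\ge1$, and suppose that $P_x(\xi=S(0)=0)\ge1/2$. Suppose that for each module $y$ there is a random variable $\psi_y$ with $\alpha\|\psi_y\|^2\le2\delta L$, such that*

$$
\mu_\sigma(s)\le\alpha\sum_yw_{xy}\langle S(s)\psi_y\rangle_y+\frac T2\,\mathbf 1_{\{s=0\}}\qquad(0\le s<t). \tag{11}
$$

*Then there is a random variable $\omega\ge0$ with*

$$
\|\omega\|\le6a^{(1+\eta)/2},\qquad
\langle S(s)\mathbf 1_{\mathcal E_\sigma}\rangle_x\le\langle S(s)\,\omega\rangle_x\qquad(1\le s\le t). \tag{12}
$$

*Proof.* Denote the first term on the right of (11) by $\mu'(s)$. There is a centred variable $\zeta$, jointly Gaussian with $\phi$, such that

$$
\langle\phi(s)\zeta\rangle=\mu'(s)\quad(s<t),\qquad\langle\zeta^2\rangle=2\delta L .
$$

Indeed, with variance $\alpha\sum_yw_{xy}\|\psi_y\|^2$ the required covariance matrix is a Gram matrix by (4). Increasing this variance keeps the matrix positive semidefinite. We take $(\phi,\zeta)$ independent of $(\xi,S(0),\ell)$.

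Let $F_s(\phi,\ell)$ be the value of $S(s)$ when $\xi=S(0)=0$. On $\mathcal E_\sigma$ we have $S(s)=F_s(\phi+\mu_\sigma,\ell)$ for $s\ge1$. For $s\le t$, monotonicity and (11) bound this by $F_s(\phi+\mu',\ell')$, where $\ell'$ is $\ell$ with $\ell(0)$ increased by $T/2$. This shift changes the density of $\ell(0)$ by a factor of at most $e$.

Weighting by $e^{\zeta-\delta L}$ shifts the mean of $(\phi,\zeta)$ by $(\mu',2\delta L)$. Put

$$
b=\tfrac12(1-\delta)L,\qquad R=e^{\zeta-\delta L}\,\mathbf 1_{\{\zeta\le b+2\delta L\}} .
$$

Since $P(\mathcal E_\sigma)\le a$, we obtain

$$
\langle S(s)\mathbf 1_{\mathcal E_\sigma}\mathbf 1_{\{\zeta\le b\}}\rangle
\le ea\,\langle F_s(\phi+\mu',\ell)\mathbf 1_{\{\zeta\le b\}}\rangle
=ea\,\langle F_s(\phi,\ell)R\rangle .
$$

The second inequality in (12) therefore holds with

$$
\omega=\mathbf 1_{\mathcal E_\sigma}\mathbf 1_{\{\zeta>b\}}+2ea\,R\,\mathbf 1_{\{\xi=S(0)=0\}} .
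$$

The two terms have disjoint supports. We have $P(\zeta>b)\le e^{-b^2/(4\delta L)}\le a^\eta$, $\langle R\rangle\le1$ and $R\le a^{-(1+\delta)/2}$. Hence

$$
\|\omega\|^2\le a^{1+\eta}+4e^2a^{1+(1-\delta)/2}\le36\,a^{1+\eta}.\qquad∎
$$

### 3.3. The two critical loadings

**Proposition 2.** *Fix $0<\delta_0<1$. As $a\to0$, uniformly in $\alpha$ and $T$:*

*(a) if $\alpha\ge m/(2\delta_0aL)$, then $\varepsilon^*\ge1-m-o(1)$;*

*(b) if $T\ge a^{-1/2}L^{-2}$ and $\alpha\le\frac{27}8\delta_0T^2L$, then $\varepsilon^*\ge1-o(1)$.*

*Proof.* We always have $\varepsilon\ge1-m_\uparrow$ and $\varepsilon\ge A/a-1$. It therefore suffices to bound $m_\uparrow(t)$ when $A(t)\le2a$. Fix $\delta\in(\delta_0,1)$. For small $a$, every module satisfies $P(\xi=S(0)=0)\ge1/2$.

(a) We prove by induction on $t$ that each module has a variable $\omega\ge0$ satisfying (12) with $\sigma=0$. For $t=0$ take $\omega=0$. Given such variables $\omega_y$ for $t-1$, we have for $0\le s<t$

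$$
M_y(s)\le a^{-1}\langle S(s)\xi\rangle_y\le a^{-1}\big\langle S(s)\,[\xi S(0)+\omega_y]\big\rangle_y .
$$

So (11) holds with $\psi_y=(\xi S(0)+\omega_y)/(\alpha a)$. For small $a$,

$$
\alpha\|\psi_y\|^2\le\frac{(\sqrt m+6a^{\eta/2})^2}{\alpha a}\le2\delta L,
$$

and Lemma 2 completes the induction. By the Cauchy–Schwarz inequality,

$$
m_\uparrow(t)\le m+6a^{\eta/2}\sqrt{A(t)/a}=m+o(1).
$$

(b) If $\alpha\le T^2$, Lemma 1 gives $m_\uparrow(t)=O(a)$. Otherwise $\alpha a\ge L^{-4}$, and we prove (12) by induction for both values of $\sigma$. Given the variables $\omega_{y,0},\omega_{y,1}$ for $t-1$, put

$$
\psi_y=2\beta S(1)(1-g_0)+\frac{\omega_{y,0}+\omega_{y,1}}{\alpha a}\ \ge0 .
$$

For $1\le s<t$, the first term accounts for $\Gamma_x(s,0)$ in (11), by (6) and $r_{xy}\le w_{xy}$. The second term accounts for the signal, as in (a). At $s=0$, (11) holds because $\mu_\sigma(0)\le1\le T/2$.

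The squared norm of the first term is

$$
4\beta^2\big\langle g_0(1-g_0)^2\big\rangle_y\le\tfrac{16}{27}\beta^2, \tag{13}
$$

because $z(1-z)^2$ is maximal on $[0,1]$ at $z=1/3$. Hence, for small $a$,

$$
\sqrt\alpha\,\|\psi_y\|\le\sqrt{2\delta_0L}+12a^{\eta/2}L^2\le\sqrt{2\delta L}.
$$

Lemma 2 completes the induction. For all $t\ge1$ we get $m_\uparrow(t)\le12a^{\eta/2}\sqrt{A(t)/a}=o(1)$. ∎

This proves all lower bounds on $\varepsilon^*$ in (9). Since large thresholds give $\varepsilon^*\le1$, it also settles the first line of (9).

Now suppose that $T$ is at least $1/\delta_0$ times the right side of (10). Then $\frac{27}8\delta_0T^2L\ge m/(2\delta_0aL)$, so every loading falls under (a) or (b). Letting $\delta_0\to1$ gives the upper bound in (10).

## 4. A network that reaches the limits

Assume the scaling (8), with

$$
\kappa=\frac{4\lambda}{27\tau^2}>1 .
$$

Then $\beta\to0$, $\alpha\beta\to\infty$ and $\frac8{27}\alpha\beta^2=\kappa L$.

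### 4.1. Recovering the cue

Equation (13) suggests that the first update should activate one third of the neurons. Consider one cued module with $w=r=1$, and choose $Q(0)$ so that $g(-Q(0))=1/3$. The signal in $h(0)$ is bounded, and $\phi(0)$ has variance $\alpha A(0)\to0$. So $g_0\to1/3$ in probability, and

$$
A(1)\to\tfrac13,\qquad G(1,0)=2\beta\langle g_0(1-g_0)\rangle\sim\tfrac49\beta . \tag{14}
$$

The next local field has the following form, with $f=1$:

$$
h=\Gamma S(0)+\phi+O(1),\qquad\Gamma\sim\tfrac49f\alpha\beta,\qquad\langle\phi^2\rangle\sim\tfrac13f\alpha . \tag{15}
$$

Here $\phi$ is Gaussian and independent of $S(0)$. We keep a general constant $f\in(0,1]$ for later use.

For $0\le\vartheta\le2\beta$ and all $z$ we have $g(z)\le e^{\vartheta z}$. Taking $\vartheta=z/\langle\phi^2\rangle$ gives

$$
\langle g(\phi-z)\rangle\le\exp\Big(-\frac{z^2}{2\langle\phi^2\rangle}\Big)\qquad\text{for }0\le z\le2\beta\langle\phi^2\rangle .
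$$

This range contains $[0,\Gamma]$, since $\Gamma/\langle\phi^2\rangle\sim\frac43\beta$. Also $\Gamma^2/(2\langle\phi^2\rangle)\sim f\kappa L$. With threshold $q\Gamma$, where $0<q<1$, the updated state $S$ therefore satisfies

$$
P(S=1\mid S(0)=0)\le a^{q^2f\kappa-o(1)},\qquad
P(S=0\mid S(0)=1)\le a^{(1-q)^2f\kappa-o(1)} . \tag{16}
$$

Choose $q$ with $q^2\kappa>1$. Since $P(S(0)=1)=O(a)$, we get $P(S(2)\ne S(0))=o(a)$, and so $\varepsilon(2)\to1-m$. This proves the third line of (9), using only a symmetrically diluted network with a uniform threshold.

### 4.2. Storing and averaging

To complete the pattern, a neuron must detect a signal of order one in noise of order $T$. It therefore has to average many of its own past states. We now build modules that let it do so.

We work with *idealized networks*. Their modules form a finite rooted tree, and thresholds may be $+\infty$. Each module $x$ takes inputs only from itself and its children, with $r_{xy}=w_{xy}>0$ for every child $y$. By (3) and (4), a module is then unaffected by its ancestors.

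An idealized network is a limit of networks satisfying (2). For each child $y$ of $x$, put $w_{yx}=r_{yx}=\epsilon$, and multiply the other entries of row $y$ by $1-\epsilon$. Since the modules form a tree, the last condition in (2) can be solved for the $\pi_x$. Replace infinite thresholds by $1/\epsilon$ and let $\epsilon\to0$. By continuity, the error of an idealized network at any finite time $t\ge1$ is an upper bound on $\varepsilon^*$.

A module is *open* at time $t\ge1$ if $Q(t-1)<\infty$. Otherwise it is silent at time $t$, and then it contributes nothing to any of the three terms of (3) at that time. A *train* is a finite arithmetic progression of positive integers with step 4, possibly a single time.

Let $U,V$ be trains such that $\min V-\max U$ is positive and even. A *store for $(U,V)$* is an initially silent idealized network whose root has three properties:

- it is open exactly at the times in $(U+1)\cup(V-1)$;
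- it has $A=1/2$ and $M=0$ at these times;
- for each $v\in V$, the response $G(v-1,u)$ has the same value $G_v>0$ for all $u\in U$.

We call $G_v$ the gain.

Suppose that a module has the root of a store as a child, with input fraction $\rho$. Suppose also that this module is silent at the times in $(V-2)\setminus U$, and that its other inputs are silent at the times in $V-1$. The root of the store responds to $\theta(s)$ only if it is open at $s+1$. So for $v\in V$, the threshold $Q(v-1)=\frac12\rho\alpha G_v|U|$ gives

$$
h(v-1)-Q(v-1)=\tfrac12\rho\alpha G_v\sqrt{|U|}\;X_U+\phi(v-1), \tag{17}
$$

where

$$
X_U=|U|^{-1/2}\sum_{u\in U}(2S(u)-1),\qquad\langle\phi(v-1)^2\rangle=\tfrac12\rho\alpha .
$$

We say that the module *reads* the store at time $v$. Each of its neurons then takes a noisy majority of its own states at the times in $U$.

**Lemma 3.** *Let $\sqrt\alpha\ge36T$. For every train $U$ and every $l\ge1$, there are a train $V$ with $|V|=l$ and $\min V\ge\max U+6$, and a store for $(U,V)$ with*

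$$
G_v\ge\frac{\beta}{9\sqrt{|U|}}\qquad\text{for all }v\in V.
$$

*Proof.* Write $k=|U|$.

*Adding a stage.* Given a store for $(U+1,V-1)$, add a new root that takes all its inputs from the old root. Open the new root with threshold zero at the times in $U+1$, and let it read the old store at the times in $V-1$. Reading is possible because $V-3$ and $V-1$ are disjoint.

The old root is open only on $(U+2)\cup(V-2)$, which is disjoint from $U$. Hence the new states $S(u+1)$ are independent fair coins, independent of $\phi$ and $\xi$. By symmetry, the new root has $A=1/2$ and $M=0$ whenever it is open.

Put $X=X_{U+1}$ and $\bar g(z)=P(z+\phi+\ell>0)$, where $\phi$ has variance $\alpha/2$. By (6), (17) and symmetry among the coins, the response $G(v-1,u)$ of the new root is

$$
G'_v=\frac\beta{\sqrt k}\Big\langle X\,\bar g\big(\tfrac12\alpha G_v\sqrt k\,X\big)\Big\rangle>0, \tag{18}
$$

independently of $u$. We have obtained a store for $(U,V)$.

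*A stage amplifies a small gain.* The variable $\phi+\ell$ has an even log-concave density, so $\bar g-\frac12$ is odd and is concave on $[0,\infty)$. The variance of $\phi+\ell$ is $\alpha/2+\pi^2T^2/12\le\frac35\alpha$. Chebyshev's inequality gives $\bar g(\sqrt\alpha)-\frac12\ge\frac15$, and therefore

$$
|\bar g(z)-\tfrac12|\ge\tfrac15\min\big(|z|/\sqrt\alpha,\,1\big).
$$

Next, $\min(X^2,|X|)\ge X^2-\frac4{27}X^4$, while $\langle X^2\rangle=1$ and $\langle X^4\rangle\le3$. So $\langle\min(X^2,|X|)\rangle\ge\frac59$. Inserting these bounds in (18),

$$
G'_v\ge\frac\beta{9\sqrt k}\min\Big(\tfrac12G_v\sqrt{\alpha k},\,1\Big)\ge\min\Big(2G_v,\ \frac\beta{9\sqrt k}\Big). \tag{19}
$$

*A store with some positive gain.* A single module that is open only at time $u+1$, with threshold zero, is a store for $(\{u\},\{u+2\})$ with gain $\beta/2$. Adding stages gives a store for any two single times at positive even distance.

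Let $V_0$ be the train of length $l$ starting at $\max U+6$. For each $u\in U$ and $v\in V_0$, take a store for $(\{u+1\},\{v-1\})$. Attach all these stores to one new root, with input fractions inversely proportional to their gains. Open this root on $(U+1)\cup(V_0-1)$, as when adding a stage.

At time $v-2$ the only open children are those with that value of $v$. They give every $S(u+1)$ the same positive coefficient in the local field. Centring the field by the threshold, we again obtain (17) and (18), with a different positive coefficient and a noise variance that may depend on $v$. This is a store for $(U,V_0)$.

*Conclusion.* Delay this store by $D$ time steps, which leaves its gains unchanged, and add $D$ stages. The result is a store for $(U,V_0+2D)$. By (19) it has the required gains when $D$ is large. ∎

Under (8) the hypothesis of Lemma 3 holds for small $a$. For such a store, the first term on the right of (17) has modulus at least $\rho\alpha\beta|X_U|/18$. The noise satisfies

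$$
P(|\phi+\ell|\ge z)\le2e^{-z^2/(4\alpha)}+2e^{-\beta z}.
$$

Since $\alpha\beta^2$ is proportional to $L$, there is a constant $c=c(\rho,\kappa)>0$ such that each reading obeys

$$
P\big(|X_U|\ge K,\ S(v)\ne\Theta(X_U)\big)\le4e^{-cKL}\qquad(K\ge1). \tag{20}
$$

This bound is $o(1)$ for $K=1$, and it is $o(a)$ if $K\to\infty$.

### 4.3. Completing the pattern

Now assume also that $\lambda<m$. Choose $\rho>0$ so small that $f=1-3\rho$ satisfies

$$
f^3\kappa>1,\qquad f^3m>\lambda .
$$

Only the root module receives the cue, and the pattern will be completed in the same module. It takes a fraction $f$ of its inputs reciprocally from itself. It takes a fraction $\rho$ from each of three stores, for pairs $(U_j,V_j)$ obtained successively from Lemma 3:

| Store | Times stored | Number of readings | State produced by a reading |
|---|---|---|---|
| 1 | $U_1=\{1\}$ | $\lvert V_1\rvert=k=\lceil L\rceil$ | the state $S(1)$ |
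| 2 | $U_2=V_1+1$ | $\lvert V_2\rvert=n=\lceil a^{-2}\rceil$ | the cue |
| 3 | $U_3=V_2+1$ | $\lvert V_3\rvert$ arbitrary | the complete pattern |

The root module is open exactly at the times in the $U_j$ and $V_j$. No two of these times, with time $0$ included, differ by 2. This has two consequences.

- Just before a time in $V_j$, the only input that is not silent is store $j$. So the module can read that store.
- Just before a time in $U_j$, the roots of all three stores are silent. The local field then comes from the module itself.

By (4), the Gaussian fields coming from these four sources are independent. All estimates below are uniform within each train.

**First step: repeating $S(1)$.** Choose $Q(0)$ as in section 4.1, so that (14) holds. For $v\in V_1$, equations (17) and (20) show that

$$
P\big(S(v)=1\mid S(1),\xi,\phi(0)\big)=e_v+(1-2e_v)S(1),\qquad e_v=o(1).
$$

Hence $A(v)\to1/3$, and by (6), $G(v,0)\sim\frac49\beta$.

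**Second step: repeating the cue.** For $v\in V_1$, the state $S(v)$ responds only to $\theta(0)$ and $\theta(v-1)$, and $S(v-1)=0$. So $h(v)$ has the form (15). Apply (16) with $q=f$, and take a union bound over the $k$ times. Outside an event of probability $o(a)$, we have $S(u)=S(0)$ for all $u\in U_2$.

In that case $|X_{U_2}|=\sqrt k\to\infty$, so (20) gives

$$
P\big(S(v)\ne S(0)\big)=o(a),\qquad A(v)\sim ma,\qquad M(v)\to m\qquad(v\in V_2). \tag{21}
$$

**Third step: averaging the signal.** For $v\in V_2$, the state $S(v)$ responds only to $\theta(v-1)$ and to $\theta(s)$ with $s\in V_1$. Again $S(v-1)=0$. By (6), the self-interaction in $h(v)$ is at most

$$
\alpha\sum_{s\in V_1}2\beta A(s+1)=O(\alpha\beta ka)=O(\beta).
$$

Together with (21) this gives

$$
h(v)=fm\,\xi+\phi(v)+o(1),\qquad\langle\phi(v)^2\rangle\sim\frac{fm\lambda}{2L},
$$

with a deterministic bound on the $o(1)$ term. Use the threshold $Q=fm(1-2\rho)$ for all $v\in V_2$.

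Let $\bar\phi$ be the average of the $\phi(v)$ over $V_2$. It is Gaussian and independent of $\xi$. Whatever the correlations, its variance is at most $(1+o(1))fm\lambda/(2L)$.

Outside an event of probability $o(a)$, we have $|\phi(v)|\le L$ for all $v\in V_2$. Given $\xi$, $S(0)$, $\phi$ and the $\ell(s)$ with $s\notin V_2$, the variables $2S(v+1)-1$ are independent, with means $\tanh\beta(h(v)-Q)$. By Hoeffding's inequality, $X_{U_3}$ is within $L$ of its conditional mean, except with probability at most $2e^{-L^2/2}$.

Since $\beta^2L^3\to0$, we can linearize the hyperbolic tangent. Also $L=o(\beta\sqrt n)$. So, outside an event of probability $o(a)$,

$$
X_{U_3}=\beta\sqrt n\,\big[fm\,\xi+\bar\phi-Q+o(1)\big].
$$

If $\xi=0$, the bracket is at most $-\rho fm+o(1)$ unless $\bar\phi>f^2m$. The probability of this exception is at most

$$
a^{f^3m/\lambda-o(1)}=o(a).
$$

If $\xi=1$, the bracket is at least $\rho fm-o(1)$ unless $\bar\phi<-\rho fm$. This exception has conditional probability $o(1)$, so it also contributes $o(a)$.

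Outside an event of probability $o(a)$, we thus have $\Theta(X_{U_3})=\xi$ and $|X_{U_3}|\ge L$. A last application of (20) gives

$$
P\big(S(v)\ne\xi\big)=o(a)\qquad\text{for every }v\in V_3 .
$$

This proves the second line of (9). Every $\tau<\sqrt{4m/27}$ admits a $\lambda$ with $\frac{27}4\tau^2<\lambda<m$, so it also proves the lower bound in (10). The proof of the theorem is complete. ∎

## 5. Conclusion

For a sparse cue, the critical temperature of [7] can be raised by a factor asymptotic to $(27ma)^{-1/2}$ without changing the neurons or the learning rule. Within strongly diluted modular networks with prescribed thresholds, it can be raised no further.

The two limits that determine the optimum have different origins. If too many patterns are stored, the crosstalk hides the missing part of the pattern. If too few are stored, the first update does not record the cue, and no later processing can recover it. That update is best made at activity $1/3$, which produces the constant $27/8$.

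The construction marks a limit of principle. The output module is a fraction of the network that is independent of $N$ but extremely small for small $a$, and retrieval takes a long time. The loading counts patterns per input of one neuron, so no gain in information per synapse is claimed. The completed pattern is shown a prescribed finite number of times and is not a stationary state. It remains open how much of the gain survives with a bounded number of modules, or with one threshold for all neurons.

## Appendix. Derivation of the effective neuron

We prove Proposition 1. The parameters $a$, $\beta$ and $t$ are fixed.

**Reduction to a tree.** The path of a neuron up to time $t$ is determined by the neurons reached in at most $t$ steps along inputs. Their expected number is $O(C^t)=N^{o(1)}$, and each connection has probability $O(C/N)$. With probability $1-o(1)$, exploring them therefore reveals no connections other than the edges of a tree and their reverses.

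By Poisson approximation, this tree can be coupled, with error $o(1)$, to a branching process. In that process a vertex in module $x$ has independent Poisson numbers of reciprocal and one-way children in module $y$, with means $Cr_{xy}$ and $C(w_{xy}-r_{xy})$. In the same way, two distinct neurons can be coupled to independent trees, so the variances of empirical averages tend to zero. It remains to find the limiting law at the root.

**An exact recursion.** Let $\boldsymbol\xi=(\xi^1,\dots,\xi^p)$ be the pattern entries of the root. Let $P_x(\sigma\mid\boldsymbol\xi,\theta)$ be the probability that the root follows the path $\sigma$ in an external field $\theta$, averaged over all other randomness.

Clamp the root to $\sigma$. Its subtrees then evolve independently. A reciprocal child $j$, with coupling $J_j$ to the root, feels the external field $J_j\sigma$, and a one-way child feels none. Put

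$$
H^\sigma(s)=\sum_jJ_jS_j(s).
$$

By induction on time, the unclamped root follows $\sigma$ exactly when its initial state and its updates computed from $H^\sigma$ reproduce $\sigma$. Hence $P_x(\sigma\mid\boldsymbol\xi,\theta)$ is given by (5), with $H^\sigma$ in place of $h^\sigma$. This is the cavity recursion of [13]. In particular, the first and second $\theta$-derivatives of $P_x$ are bounded uniformly in $C$, $\boldsymbol\xi$ and $\theta$.

**The Gaussian limit.** We show by induction on $t$ that $P_x$ and its gradient at $\theta=0$ converge to those of the effective neuron given $\xi=\xi^1$. The convergence is in probability with respect to $\boldsymbol\xi$, and hence in $L^2$. The case $t=0$ is immediate.

Put $\hat\xi^\nu=(\xi^\nu-a)/\sqrt{a(1-a)}$. By the law of large numbers and Chebyshev's inequality, it suffices to treat sequences of root vectors with $\xi^1$ fixed,

$$
p^{-1}\sum_\nu(\hat\xi^\nu)^2\to1,\qquad\sum_{\nu\ge2}\hat\xi^\nu=O(\sqrt p).
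$$

A child with entries $\boldsymbol\xi'$ has coupling $J=C^{-1}\sum_\nu\hat\xi^\nu\hat\xi'^\nu$. Thus

$$
C\,EJ^2\to\alpha,\qquad EJ^4=O(C^{-2}),\qquad C\,E|J|^3\to0 .
$$

The vector $(H^\sigma(s))_{s<t}$ is a compound Poisson sum. Expand the logarithm of its characteristic function to second order. The remainder is $O(C\,E|J|^3)$, so we only need the limits of $C\,E[JS(s)]$ and $C\,E[J^2S(s)S(s')]$ for each kind of child.

For a child in module $y$, let $\bar S(\boldsymbol\xi',\theta)$ be the conditional mean of $S(s)$. If the child is reciprocal, Taylor's formula gives

$$
C\,E[JS(s)]=\sum_\nu\hat\xi^\nu\,E\big[\hat\xi'^\nu\bar S(\boldsymbol\xi',0)\big]
+C\,E\big[J^2\,\sigma\cdot\nabla_\theta\bar S(\boldsymbol\xi',0)\big]+o(1).
$$

For a one-way child the second term is absent.

The term $\nu=1$ tends to $(\xi^1-a)M_y(s)$. The expectations with $\nu\ge2$ are all equal by symmetry. By induction, $\bar S(\boldsymbol\xi',0)$ approaches a function of $\xi'^1$ in $L^2$, so Bessel's inequality shows that their common value is $o(p^{-1/2})$. Their total contribution is therefore $o(1)$.

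Since $CJ^2$ is bounded in $L^2$, the induction hypothesis and the Cauchy–Schwarz inequality give

$$
C\,E\big[J^2\,\sigma\cdot\nabla_\theta\bar S(\boldsymbol\xi',0)\big]\to\alpha\sum_{s'<s}G_y(s,s')\sigma_{s'} .
$$

In the same way, $C\,E[J^2S(s)S(s')]\to\alpha\langle S(s)S(s')\rangle_y$ for both kinds of child, because the field $J\sigma$ changes this expression only by $O(C\,E|J|^3)$.

Summing over the kinds of children, $H^\sigma$ converges in law to the Gaussian vector $h^\sigma$ defined by (3) and (4). The integrand of (5) and its gradient are bounded and continuous, which completes the induction. ∎
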